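# On the complexity of multi-directional search in Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study descent methods that minimize exactly and globally, at each iteration, over a $p$-dimensional linear variety through the current point, subject to a uniform angle condition. The objective is a possibly nonconvex function on $\mathbb R^n$, with $n$ fixed, Lipschitz gradient and bounded initial level set. Put

$$q=n-p,\qquad \sigma_q=\tfrac12\Big(q+4-\sqrt{q^2+16}\Big).$$

For $q\ge3$, every deterministic or random rule that chooses the directions from values and derivatives at the iterates needs at least $\varepsilon^{-\sigma_q+o(1)}$ iterations, in the worst case, to reach gradient norm $\varepsilon$. For $p\ge2$ and angle constant $\rho<1$, an explicit random rule needs $O(\varepsilon^{-\sigma_q}\log^6(1/\varepsilon))$ iterations in expectation. Thus $\sigma_{n-p}$ is the optimal exponent for random rules when $2\le p\le n-3$ and $\rho<1$.

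## 1 Introduction

Our problem is to find an approximately stationary point of

$$\min\ \{f(x):x\in\mathbb R^n\},\tag{1}$$

where $f$ is smooth and need not be convex. J.A. Gómez and W. Gómez [1] proposed to replace the line search by a minimization in $p$ directions at once. Let $\Pi_V$ denote orthogonal projection on a subspace $V$, and let $0<\rho\le1$. Their process (Ap), with their descent $\rho$-condition, can be written as follows:

1. Take $x_0$ and set $k=0$.
2. Choose a subspace $V_k$ of dimension at most $p$ such that
$$\|\Pi_{V_k}\nabla f(x_k)\|\ge\rho\,\|\nabla f(x_k)\|.\tag{2}$$
3. Let $x_{k+1}$ be a global minimizer of $f$ on the linear variety $x_k+V_k$.
4. Increase $k$ by one and go to step 2.

For linearly independent directions, (2) is condition (11) of [1]. The results of [1] are qualitative and are the same for every $p$. With a Lipschitz gradient, the usual argument gives $\|\nabla f(x_k)\|\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations, again for every $p$. We ask how far this can be improved by the best choice of directions. The answer depends on the number $q=n-p$ of variables left out of the subproblem.

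Cartis, Gould and Toint [5] showed that steepest descent with exact line search may need essentially $\varepsilon^{-2}$ iterations. That result concerns one rule, with $p=1$. The lower bound of Carmon, Duchi, Hinder and Sidford [4] covers all methods, but in a dimension that grows with $1/\varepsilon$. In fixed dimension, the number of evaluations at freely chosen points was studied by Vavasis [11], Bubeck and Mikulincer [3], and Hollender and Zampetakis [8]. The recent preprint [13] announces the randomized exponent of that problem on the cube for $n\ge3$.

Those results do not decide our question. One global search cannot be simulated by a bounded number of evaluations, and (Ap) cannot inspect freely chosen points. The closest work on global search in random varieties is that of Cartis, Massart and Otemissov [6], who estimate the probability of meeting one ball. Such an estimate, combined with the warm start of [11], suggests the exponent $2q/(q+2)$. The exponent $\sigma_q$ is strictly smaller.

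Several ideas below are borrowed. Hiding a random descending path goes back to Aldous [2], and recursively built random paths appear in [14]. Our valley is modelled on Whitney's example [12]. The counting of pairs in Section 3 follows Kaufman's projection argument [9], and selection with probability inverse to rank comes from [10].

Section 2 states both theorems and proves the lower bound. Section 3 proves the upper bound, and Section 4 draws consequences.

## 2 Basic Complexity Theory

### 2.1 Complexity Theorems

**Definition 1** *The class $\mathcal F_n$ consists of the pairs $(f,x_0)$ such that $\nabla f$ is $1$-Lipschitz on $\mathbb R^n$ and $\{f\le f(x_0)\}$ has diameter at most $1$.*

The case of Lipschitz constant $L_1$ and diameter $D_1$ follows by scaling, with $\varepsilon/(L_1D_1)$ in place of $\varepsilon$.

**Definition 2** *A $(p,\rho)$-rule selects $V_k$ in step 2 as a measurable function of $\varepsilon$, a random seed, the points $x_0,\dots,x_k$, and the values at these points of $f$ and of all its existing derivatives. It is defined on all finite histories. We write $k(\varepsilon)$ for the first $k$ with $\|\nabla f(x_k)\|\le\varepsilon$.*

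Thus a rule has unlimited memory, but the solver of step 3 returns only the minimizer. In case of ties we take the lexicographically first minimizer. If $\nabla f(x_k)=0$, we put $x_{k+1}=x_k$.

**Proposition 1** *On $\mathcal F_n$, every $(p,\rho)$-rule satisfies*

$$f(x_{k+1})\le f(x_k)-\tfrac12\rho^2\|\nabla f(x_k)\|^2,\qquad k(\varepsilon)\le(\rho\varepsilon)^{-2}.\tag{3}$$

**Proof** For the first inequality, compare $x_{k+1}$ with $x_k-\Pi_{V_k}\nabla f(x_k)$. A global minimizer lies within distance $1$ of $x_0$, so $f(x_0)-\min f\le\frac12$. This gives the second. □

The number $\sigma=\sigma_q$ is the smaller root of

$$\Big(\frac1\sigma-\frac12\Big)(q-\sigma)=1.\tag{4}$$

It increases strictly with $q$, and satisfies $0<\sigma_q<\min\{2,q\}$ and $\sigma_3=1$.

**Theorem 1** *Let $1\le p\le n-3$, $0<\rho\le1$ and $\eta>0$. There are $\varepsilon_0,C>0$, depending only on $n,p,\rho,\eta$, with the following property. For every $\varepsilon<\varepsilon_0$ and every $(p,\rho)$-rule there is $(f,x_0)\in\mathcal F_n$, with $f\in C^\infty$, such that*

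$$\mathbb P\big(k(\varepsilon)>\varepsilon^{-\sigma_{n-p}+\eta}\big)\ge1-\frac{C}{\log(1/\varepsilon)}.$$

**Theorem 2** *Let $2\le p\le n-1$ and $0<\rho<1$. There is $C$, depending only on $n,p,\rho$, such that for $0<\varepsilon\le\frac13$ the rule (Rp) of Definition 6 satisfies, on every $(f,x_0)\in\mathcal F_n$,*

$$k(\varepsilon)\le C\,\varepsilon^{-\sigma_{n-p}}\log^6(1/\varepsilon)$$

*with probability at least $1-\varepsilon^2$, and also in expectation.*

Equation (4) has an informal reading. Suppose that $m$ iterations cover a distance $d=\varepsilon m^{1/\sigma}$ along a valley of dimension $\sigma$. They lower $f$ by about $m\varepsilon^2$, so the valley ahead has width $r=\varepsilon\sqrt m$. A variety of codimension $q$ meets it with probability about $(r/d)^{q-\sigma}$. Equation (4) says that this probability is $1/m$, so that finding a shortcut takes as long as following the valley.

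### 2.2 A self-similar valley

In the rest of Section 2, $q\ge3$ and $\sigma=\sigma_q\in[1,2)$. Let $B$ be the closed unit ball of $\mathbb R^n$. For an integer $M$ put

$$\lambda=M^{-1/\sigma},\qquad \mu=\frac1{4M},\qquad E=\operatorname{diag}(\mu,\lambda,\dots,\lambda).$$

Fix $M$ so large that:

- $\lambda<\frac16$ and $\lambda^2\le\mu\le\lambda$;
- the interior of $\frac12B$ contains $M$ disjoint balls $a_i+\lambda B$;
- $\sigma q\log2/\log M<\eta$.

This is possible because $1\le\sigma<2<n$. The constants $c,C>0$ of this section may depend on $n,p,\rho,M$. They never depend on the rule or on the depth $L$ introduced below.

Put $b_i=(2i-1-M)/(3M)$ for $1\le i\le M$. The intervals $[b_i-\mu,b_i+\mu]$ are disjoint and lie in $(-\frac13,\frac13)$. Hence the ellipsoids $b_ie_1+EB$ are disjoint and lie in the interior of $\frac12B$.

We use the disc theorem [7, Ch. 8] in the following form. Let $O\subset\mathbb R^n$, $n\ge2$, be open and connected. Take two families of $M$ smooth, orientation-preserving embeddings of a closed $n$-ball in $O$, each family having pairwise disjoint images. Then a $C^\infty$ diffeomorphism with compact support in $O$ carries the first family to the second.

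Applied to slightly enlarged balls, it gives a diffeomorphism $h$ of $\mathbb R^n$, equal to the identity outside $\frac12B$, such that

$$h(a_i+\lambda y)=b_ie_1+Ey\quad\text{for $y$ in a neighbourhood of }B.$$

**Definition 3** *Let $\Phi_0$ be the identity, and let*

$$\Phi_{l+1}(u)=\begin{cases}b_ie_1+E\,\Phi_l\big((u-a_i)/\lambda\big),&u\in a_i+\lambda B,\\ h(u),&\text{otherwise.}\end{cases}$$

*Fix a large integer $L$. Write $\Phi=\Phi_L=(\tau,w)\in\mathbb R\times\mathbb R^{n-1}$ and $\Gamma(t)=\Phi^{-1}(t,0)$.*

By induction, each $\Phi_l$ is a $C^\infty$ diffeomorphism equal to the identity outside $\frac12B$.

For words $v$ over $\{1,\dots,M\}$ of length $|v|\le L$, define $a_\emptyset=0$, $b_\emptyset=0$ and

$$a_{vi}=a_v+\lambda^{|v|}a_i,\qquad b_{vi}=b_v+\mu^{|v|}b_i,$$
$$B_v=a_v+\lambda^{|v|}B,\qquad I_v=[b_v-\mu^{|v|},\,b_v+\mu^{|v|}].$$

Each $I_{vi}$ lies in the middle third of $I_v$. For $|v|=j$ and $y\in B$,

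$$\Phi(a_v+\lambda^jy)=b_ve_1+E^j\Phi_{L-j}(y).\tag{5}$$

Consequently $\tau(B_v)=I_v$, and $\|w\|\le\lambda^j$ on $B_v$. Also, for $\frac12\le\theta\le1$,

$$\Gamma(t)\in a_v+\theta\lambda^jB\iff|t-b_v|\le\theta\mu^j.\tag{6}$$

The *word* of a point $u$ is the longest $v$ with $u\in B_v$, and the *depth* of $u$ is $|v|$. Points outside $B$ have the empty word.

**Lemma 1** *(a) At a point of depth $j$,*

$$\|\nabla\tau\|\le C(\mu/\lambda)^j,\quad\|\nabla^2\tau\|\le C(\mu/\lambda^2)^j,\quad\|Dw\|\le C,\quad\|D^2w\|\le C\lambda^{-j},$$

*and, for all $s\in\mathbb R$ and $z\in\mathbb R^{n-1}$,*

$$\|s\nabla\tau+Dw^{\mathrm T}z\|\ge c\big((\mu/\lambda)^j|s|+\|z\|\big).$$

*(b) For every $u$, $\ \|u-\Gamma(\tau(u))\|\le C\|w(u)\|$.*

*(c) If $\lambda^L\le r\le1$, then $[-1,1]$ can be cut into at most $CLr^{-\sigma}$ intervals whose images under $\Gamma$ have diameter at most $2r$.*

**Proof** Near a point with word $v$ and depth $j$ we have $\Phi(u)=b_ve_1+E^jh((u-a_v)/\lambda^j)$, with the identity in place of $h$ if $j=L$. The first and second derivatives of $h$ and $h^{-1}$ are bounded. Differentiation gives (a), and also

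$$\|\partial_w\Phi^{-1}\|\le C,\qquad\|\partial_\tau\Phi^{-1}\|\le C(\lambda/\mu)^j.$$

Integrating the first bound from $(\tau,0)$ to $(\tau,w)$ gives (b).

For (c), let $l$ be least with $\lambda^l\le r$. Take first the intervals $I_v$ with $|v|=l$. There are $M^l\le Mr^{-\sigma}$ of them, and $\Gamma(I_v)\subset B_v$.

The remainder consists of the sets $I_v\setminus\bigcup_iI_{vi}$ with $|v|=j<l$. Each is a union of $M+1$ intervals, on which $\Gamma$ has depth $j$ and hence length at most $C\lambda^j$. So it can be cut into $C\lambda^j/r$ suitable pieces. Since $\lambda^j>r$ and $\sigma\ge1$, we have $M^j\lambda^j/r=\lambda^{j(1-\sigma)}/r\le r^{-\sigma}$. Summing over $j$ proves (c). □

We now put a function on this valley and displace it at random. Fix three $C^\infty$ functions:

- $U:\mathbb R\to[-1,\infty)$, with $U',U''$ bounded, $U(t)=-t$ for $t\le\frac12$, and $U(t)>1$ for $t\ge\frac58$;
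- $\alpha:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac58,\infty)$;
- $\beta:\mathbb R^n\to[0,1]$, equal to $1$ on $\frac34B$ and to $0$ outside $\frac78B$.

**Definition 4** *For a nonempty word $v$, let $v^-$ be $v$ without its last letter, and put*

$$\chi_v(u)=\alpha\Big(\frac{\tau(u)-b_v}{\mu^{|v|}}\Big)\,\beta\Big(\frac{u-a_{v^-}}{\lambda^{|v|-1}}\Big).$$

*Let the vectors $\xi_v$ be uniform in $B$, independent of one another and of the seed. With $A=(\lambda^2/\mu)^L$ and a constant $\delta>0$, define*

$$F=A\,U(\tau)+\|w\|^2,\qquad\Psi(u)=u+\delta\sum_{1\le|v|\le L}\lambda^{|v|}\chi_v(u)\,\xi_v,$$
$$f=F\circ\Psi^{-1},\qquad x_0=-e_1.$$

**Lemma 2** *One can choose $\delta$ independent of $L$ so that, for all values of the $\xi_v$:*

*(a) $\Psi$ is a diffeomorphism, and $\Psi$ and $\Psi^{-1}$ are $2$-Lipschitz.*

*(b) $\|\nabla^2f\|\le C_0$ everywhere, for a constant $C_0$.*

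*(c) $f(x_0)=A$ and $f\ge-A$. The set $\{f\le A\}$ lies in $2B$, and $-1\le\tau\circ\Psi^{-1}<\frac58$ on it.*

*(d) $\|\nabla f(\Psi(u))\|\ge c\|w(u)\|$ for all $u$, and $\|\nabla f(\Psi(u))\|\ge c\lambda^L$ if $\tau(u)\le\frac12$.*

**Proof** Outside $\frac78B$ the map $\Psi$ is the identity. Let $u\in B$ have word $v$ and depth $j$. We claim that $\chi_{v'}$ is constant near $u$ unless $v'=v$ or $(v')^-=v$.

If $(v')^-$ is not a prefix of $v$, the factor $\beta$ vanishes near $u$. If it is a proper prefix, that factor equals $1$ near $u$. In the latter case, for $v'\ne v$, the interval $I_v\ni\tau(u)$ is either disjoint from $I_{v'}$ or contained in its middle third. Either way the factor $\alpha$ is constant near $u$, which proves the claim.

Thus at most $M+1$ terms of the sum have nonzero derivatives at $u$. Lemma 1(a) gives

$$\|D\Psi(u)-I\|\le C\delta,\qquad\|D^2\Psi(u)\|\le C\delta\lambda^{-j}.$$

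Choosing $C\delta\le\frac12$ proves (a).

Next, $\nabla F=AU'(\tau)\nabla\tau+2Dw^{\mathrm T}w$. We have $A(\mu/\lambda^2)^j\le1$ for $j\le L$, and $\|w\|\le\lambda^j$ at points of $B$ of depth $j$. At such points Lemma 1(a) gives $\|\nabla F\|\le C\lambda^j$ and $\|\nabla^2F\|\le C$. Outside $B$ we have $\Phi=\mathrm{id}$, so $\nabla^2F$ is bounded there too. Differentiating $F=f\circ\Psi$ twice gives

$$\nabla^2F=D\Psi^{\mathrm T}\,\nabla^2f\,D\Psi+\langle\nabla f,D^2\Psi\rangle.$$

The last term is at most $C\lambda^j\lambda^{-j}$ in $B$ and vanishes outside. This proves (b).

The values in (c) follow from the definition of $U$. If $F(u)\le A$, then $U(\tau)\le1$ and $\|w\|^2\le2A\le2$. Hence $-1\le\tau<\frac58$ and $\Phi(u)\in2B$. Both $\Phi$ and $\Psi$ preserve $2B$, so (c) holds.

Finally, (d) follows from the last inequality of Lemma 1(a), since $A(\mu/\lambda)^j\ge A(\mu/\lambda)^L=\lambda^L$. □

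By (b) and (c), the function $f(4x)/(16C_0)$ with starting point $x_0/4$ belongs to $\mathcal F_n$. This rescaling changes gradients by a constant factor and turns rules into rules. We may therefore work with $f$ itself.

The function $\chi_v$ vanishes where $\tau\le b_v+\frac12\mu^{|v|}$. Let $\mathcal A_t$ be the $\sigma$-field generated by the seed and by those $\xi_v$ with $b_v+\frac12\mu^{|v|}\le t$. The next lemma says that the valley beyond $I_v$ is still undetermined when $I_v$ begins.

**Lemma 3** *Let $|v|=j\ge1$, $t_v=b_v-\mu^j$ and $b_v+\mu^j\le t\le\frac58$. For every $\mathcal A_{t_v}$-measurable linear variety $S$ of dimension at most $p$, and every $r>0$,*

$$\mathbb P\big(\operatorname{dist}(\Psi(\Gamma(t)),S)\le r\big)\le C(r/\lambda^j)^q.$$

**Proof** Let $v'$ be the shortest nonempty prefix of $v$ with $t\ge b_{v'}+\frac58\mu^{|v'|}$. It exists, because $v$ qualifies. By minimality, or by $t\le\frac58$ when $|v'|=1$,

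$$|t-b_{(v')^-}|\le\tfrac58\mu^{|v'|-1}.$$

Hence (6) gives $\chi_{v'}(\Gamma(t))=1$.

Either $v'=v$, or $I_v$ lies in the middle third of $I_{v'}$. In both cases $b_{v'}+\frac12\mu^{|v'|}>t_v$, so $\xi_{v'}$ is not among the generators of $\mathcal A_{t_v}$.

Condition on the seed and on all the other vectors. Then $S$ is fixed, while $\Psi(\Gamma(t))$ is uniform in a ball of radius $\delta\lambda^{|v'|}\ge\delta\lambda^j$. The $r$-neighbourhood of $S$ occupies at most a fraction $C(r/\lambda^j)^q$ of this ball. □

### 2.3 Descent methods in the valley

Fix a rule and run it on $f$. Put

$$u_k=\Psi^{-1}(x_k),\qquad s_k=\max_{i\le k}\tau(u_i).$$

Then $-1=s_0\le s_k<\frac58$. By (3), rescaled, and Lemma 2(c),(d),

$$\sum_{k\ge0}\|w(u_k)\|^2\le CA.\tag{7}$$

This is the only use of the angle condition in the lower bound.

We need a version of the process that depends only on $\mathcal A_t$, for $t\ge-1$. Define $\Psi^t$ and $f^t$ by setting to zero the vectors $\xi_v$ that are not generators of $\mathcal A_t$. Then $\Psi^t=\Psi$ near $\{\tau\le t\}$. Hence $f^t=f$ near the closed set $\Omega_t=\Psi^t(\{\tau\le t\})$.

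The *process truncated at $t$* applies the same rule and seed to $f^t$, but in step 3 it minimizes over $(x_k+V_k)\cap\Omega_t$. It is $\mathcal A_t$-measurable. A first global minimizer that lies in $\Omega_t$ is also the first minimizer of the restricted problem. So, by induction,

$$s_k\le t\ \Longrightarrow\ \text{both processes have the same }x_i\text{ and }V_i\text{ for all }i\le k.\tag{8}$$

**Definition 5** *Iteration $k$ is a jump if the open interval $(s_k,s_{k+1})$ contains some $I_v$. Its order is the least length $j$ of such a word. It is a jump over $v$ if $I_v$ is the leftmost such interval with $|v|=j$.*

Necessarily $j\ge1$. In a jump of order $j$, the interval $[s_k,s_{k+1}]$ meets at most two intervals $I_v$ with $|v|=j-1$, since otherwise the middle one would lie in its interior. It therefore meets at most $2M$ intervals with $|v|=j$, and at most $2M^{L-j+1}$ with $|v|=L$. In an iteration that is not a jump, it meets at most two with $|v|=L$.

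Set

$$\Theta=L^3(L2^L)^q,\qquad T=\Big\lfloor\frac{M^L}{L^2\Theta}\Big\rfloor.$$

**Lemma 4** *Let $N_j$ be the number of jumps of order $j$ among the iterations $k<T$. Then $\mathbb EN_j\le CM^j/L^2$ for $1\le j\le L$.*

**Proof** List the words of length $j$ from left to right as $v_1,\dots,v_{M^j}$. Let $t_i$ be the left end of $I_{v_i}$. Put $t_0=-1$, and $t_i=\frac58$ for $i>M^j$. Define

$$W_i=[t_{i-1},t_i),\qquad J_i=[t_i+2\mu^j,\ t_{i+2M}].$$

There is at most one jump over each $v_i$. If it occurs at iteration $k$, then $s_k\in W_i$ and $\tau(u_{k+1})\in J_i$.

Put $m=M^{L-j}$, $Q=m/\Theta$ and $r=L(A/M^j)^{1/2}$. Since $A=\lambda^{2L}4^LM^L$, we have $r=L2^L\lambda^Lm^{1/2}$. Also $\lambda^j=\lambda^Lm^{1/\sigma}$. Hence (4) gives

$$(r/\lambda^j)^{q-\sigma}=(L2^L)^{q-\sigma}/m\le\frac1{L^3Q}.\tag{9}$$

We divide the jumps of order $j$ into three kinds.

*(i) Jumps with $\|w(u_{k+1})\|>r$.* By (7), there are at most $CA/r^2=CM^j/L^2$ of these.

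*(ii) Jumps over some $v_i$ for which more than $Q$ indices $k'\le k$ have $s_{k'}\in W_i$.* The $W_i$ are disjoint, so there are at most $T/Q\le M^j/L^2$ of these.

*(iii) All the others.* These can occur only if $Q\ge1$. In that case (9) gives $\lambda^L\le r\le\lambda^j$.

Take the partition of Lemma 1(c) and cut it further at the points $t_i$. Since $M^j=\lambda^{-j\sigma}\le r^{-\sigma}$, it still has at most $CLr^{-\sigma}$ pieces. Each piece meets at most $2M+2$ of the $J_i$. Choose one point of $J_i$ in every piece that meets $J_i$. This gives nonrandom finite sets $P_i\subset J_i$ with

$$\sum_i|P_i|\le CLr^{-\sigma}.$$

Suppose iteration $k$ is a jump of kind (iii) over $v_i$. By Lemmas 1(b) and 2(a), the point $x_{k+1}\in x_k+V_k$ lies within $Cr$ of $\Psi(\Gamma(t))$ for some $t\in P_i$.

By (8), the variety $x_k+V_k$ is among the first $\lfloor Q\rfloor$ varieties that the process truncated at $t_i$ produces while its own running maximum lies in $W_i$. These varieties are $\mathcal A_{t_i}$-measurable. If there are fewer than $\lfloor Q\rfloor$ of them, complete the list with a fixed variety.

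Lemma 3 and (9) now bound the expected number of jumps of kind (iii) by

$$C\,Q\,Lr^{-\sigma}(r/\lambda^j)^q=C\,Q\,L\,M^j(r/\lambda^j)^{q-\sigma}\le CM^j/L^2.\qquad□$$

**Proof of Theorem 1** If $s_T>\frac12$, each of the $M^L$ intervals $I_v$ with $|v|=L$ meets some $[s_k,s_{k+1}]$ with $k<T$. Therefore

$$M^L\le2T+2M\sum_{j=1}^LM^{L-j}N_j.$$

For large $L$ we have $2T\le M^L/2$. By Lemma 4, the sum has expectation at most $CM^L/L$. Markov's inequality gives $\mathbb P(s_T>\frac12)\le C/L$. Averaging over the $\xi_v$, we find a fixed choice of them for which the same bound holds with respect to the seed alone.

If $s_T\le\frac12$, Lemma 2(d) shows that the rescaled function has gradient norm at least $c_1\lambda^L$ at all iterates up to time $T$, for a constant $c_1>0$. Take $L$ largest with $c_1\lambda^L>\varepsilon$. Then $k(\varepsilon)>T$ on this event. Moreover $L$ is of order $\log(1/\varepsilon)$, and $M^L\ge c\varepsilon^{-\sigma}$. Finally,

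$$T=\big\lfloor(M^L)^{1-q\log2/\log M}\,L^{-q-5}\big\rfloor\ge\varepsilon^{-\sigma+\eta}$$

for small $\varepsilon$, by the choice of $M$. □

## 3 An optimal choice of directions

In this section $2\le p\le n-1$, $0<\rho<1$, $0<\varepsilon\le\frac13$, $\sigma=\sigma_q$ and $\ell=\log(1/\varepsilon)$. Constants depend only on $n,p,\rho$.

### 3.1 Random linear varieties

Let $\gamma$ be the rotation-invariant probability on the $p$-dimensional subspaces of $\mathbb R^n$. For $a\ne0$ put

$$d(a,V)=\operatorname{dist}(a/\|a\|,V),\qquad H(a,\theta)=\{V:d(a,V)\le\theta\}.$$

**Lemma 5** *For $0<\theta\le1$ and nonzero $a,a',g$:*

*(a) $\gamma(H(a,\theta))\le C\theta^q$.*

*(b) $\gamma(H(a,\theta)\cap H(a',\theta))\le C\theta^q\min\{1,\theta/\sin\angle(a,a')\}^q$.*

*(c) $\gamma\big(H(a,\theta)\cap\{V:\|\Pi_Vg\|\ge\rho\|g\|\}\big)\ge c\theta^q$.*

**Proof** Realize $V$ as the kernel of a standard Gaussian $q\times n$ matrix $G$, and let $\|a\|=1$. For unit vectors $b$ we have $\|Gb\|\le\|G\|_F\,d(b,V)$.

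For (a) we may assume $\theta\le\frac12$. Then $V\in H(a,\theta)$ implies $\|Ga\|\le2\theta R$, where $R$ is the Frobenius norm of $G$ on $a^\perp$. Since $R$ is independent of $Ga$, the probability is at most $C\theta^q\,\mathbb ER^q$.

For (b), put $\theta'=2\theta/\sin\angle(a,a')$. If $\theta'>\frac12$, use (a). Otherwise let $b\perp a$ be a unit vector in the plane of $a$ and $a'$. The event implies $d(b,V)\le\theta'$. Hence $\|Ga\|\le2\theta R$ and $\|Gb\|\le2\theta'R$, where now $R$ is the Frobenius norm on $\{a,b\}^\perp$. Independence bounds the probability by $C(\theta\theta')^q$.

For (c), take a unit vector $b\perp a$ with $g\in\operatorname{span}\{a,b\}$, and put $\kappa=\frac12\sqrt{1-\rho^2}$. Since $q\le n-2$, with probability at least $c$ all $q$ singular values of $G$ on $\{a,b\}^\perp$ are at least $1$. In that case $\operatorname{dist}(x,V)\le\|Gx\|$ for all $x$. Independently, with probability at least $c\theta^q$, we have $\|Ga\|\le\kappa\theta$ and $\|Gb\|\le\kappa$. Together these give $d(a,V)\le\theta$ and $d(g,V)\le\sqrt{1-\rho^2}$. □

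Uniformly random varieties may miss a set that is aligned with the current point. The following rule compensates by favouring the directions of earlier iterates.

**Definition 6** *The rule (Rp) is as follows:*

1. *If $k=0$, draw $V$ from $\gamma$ and go to step 4.*
2. *Rank $x_0,\dots,x_{k-1}$ by increasing distance from $x_k$, breaking ties by index. Choose $x_{k'}$ among them with probability proportional to the inverse of its rank.*
3. *Draw $V$ with density proportional to $(d(x_{k'}-x_k,V)+\varepsilon)^{-q}$ with respect to $\gamma$.*
4. *If $V$ satisfies (2), take $V_k=V$. Otherwise take $V_k=\operatorname{span}\{\nabla f(x_k)\}$.*

We consider only $k<k(\varepsilon)$, so the iterates are distinct by (3). Lemma 5(a), applied on dyadic ranges of $d$, shows that the normalizing integral in step 3 is at most $C\ell$. By (3), the harmonic sum in step 2 is also at most $C\ell$. So the density $\varphi_k$ of the drawn subspace satisfies

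$$\varphi_k(V)\ge\frac c\ell,\qquad\varphi_k(V)\ge\frac c{\ell^2}\sum_{k'<k}\frac{(d(x_{k'}-x_k,V)+\varepsilon)^{-q}}{\operatorname{rank}(x_{k'})}.\tag{10}$$

Let $\pi_k(z)$ be the conditional probability, given the past, that $x_k+V_k$ meets $\{f\le z\}$. Call $z$ a *grid level* if $z=f(x_0)-i\varepsilon^2$ for an integer $1\le i\le\varepsilon^{-2}$.

**Lemma 6** *With probability at least $1-\varepsilon^2$, for all grid levels $z$ and all $t\le k(\varepsilon)$,*

$$f(x_t)>z\ \Longrightarrow\ \sum_{k<t}\pi_k(z)\le4\ell.\tag{11}$$

**Proof** If $x_k+V_k$ meets $\{f\le z\}$, then $f(x_{k+1})\le z$. Since $e^\pi(1-\pi)\le1$, the sequence

$$\mathbf 1[f(x_t)>z]\exp\Big(\sum_{k<t}\pi_k(z)\Big),$$

stopped at $k(\varepsilon)$, is a nonnegative supermartingale with initial value at most $1$. By the maximal inequality, it ever exceeds $\varepsilon^{-4}$ with probability at most $\varepsilon^4$. Sum over the grid levels. □

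### 3.2 Concentration of the iterates

Fix a run for which (11) holds and $k(\varepsilon)\ge1$. The rest of the argument is deterministic. Over all closed balls of radius $R\in[\varepsilon,1]$, let $K$ be the maximum of

$$(\varepsilon/R)^\sigma\cdot\#\{k<k(\varepsilon):x_k\text{ lies in the ball}\}.$$

The maximum is attained, since there are finitely many iterates. They all lie in one ball of radius $1$. Hence every ball of radius $R\ge\varepsilon$ contains at most

$$\nu(R):=K(R/\varepsilon)^\sigma$$

iterates, and $k(\varepsilon)\le K\varepsilon^{-\sigma}$. We shall prove that $K\le C\ell^6$.

Take a maximizing ball, with radius $D$ and with $N=\nu(D)\ge K$ iterates. Put $m=\lfloor N/3\rfloor$. We may assume $m\ge16/\rho^2$, since otherwise $K\le C$. Let $X$ be the set of the first $m$ indices of iterates in this ball, and $Y$ the set of the last $m$. Put

$$t=1+\max X,\qquad r=\tfrac14\rho\varepsilon\sqrt m\ge\varepsilon,\qquad y_j=x_j-r\frac{\nabla f(x_j)}{\|\nabla f(x_j)\|}\quad(j\in Y).$$

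Choose a grid level $z$ with $f(x_t)-\varepsilon^2\le z<f(x_t)$.

Every $j\in Y$ satisfies $j\ge t+m$. If $\|y-y_j\|\le r$, then $\langle\nabla f(x_j),y-x_j\rangle\le0$ and $\|y-x_j\|\le2r$. Hence, by (3),

$$f(y)\le f(x_j)+2r^2\le f(x_t)-\tfrac38m\rho^2\varepsilon^2\le z.\tag{12}$$

In particular $x_k\ne y_j$ for $k\in X$. By (11),

$$\sum_{k\in X}\pi_k(z)\le4\ell.\tag{13}$$

Suppose first that $r\ge D$. Then $\|y_j-x_k\|\le3r$, so for $V\in H(y_j-x_k,\frac13)$ the variety $x_k+V$ meets $\{f\le z\}$. By (10) and Lemma 5(c), $\pi_k(z)\ge c/\ell$. Thus (13) gives $K\le N\le C\ell^2$.

From now on $r<D$, so that $\|y_j-x_k\|\le3D$. Define

$$\theta_*=\frac r{3D},\qquad H_{kj}=H(y_j-x_k,\theta_*),\qquad G_{kj}=\inf_{V\in H_{kj}}\varphi_k(V).$$

By (12), $x_k+V$ meets $\{f\le z\}$ whenever $V\in H_{kj}$.

**Lemma 7** *For $j\in Y$, any line $\mathcal L$ through $y_j$, and any $\theta\ge r$,*

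$$\sum_{k\in X:\ \operatorname{dist}(x_k,\mathcal L)\le\theta}\frac1{G_{kj}}\le C\ell^4\nu(\theta).$$

**Proof** At most $\nu(\theta)$ of these points lie within $\theta$ of $y_j$. By (10), they contribute at most $C\ell\nu(\theta)$. Divide the others into at most $C\ell$ classes according to

$$2^{i-1}\theta<\|x_k-y_j\|\le2^i\theta.$$

Let $x_k$ be the $s$-th member of a class in order of time. Let $x_{k'}$ be an earlier member with $\Delta=\|x_{k'}-x_k\|>\theta$. Then $\Delta\le4\|x_k-y_j\|$. So the vectors $x_{k'}-x_k$ and $y_j-x_k$ make angles with $\mathcal L$ whose sines are at most $2\theta/\Delta$ and $4\theta/\Delta$, respectively.

Since $\Delta\le\min\{2D,1\}$, both $\theta_*$ and $\varepsilon$ are at most $\theta/\Delta$. Therefore

$$d(x_{k'}-x_k,V)+\varepsilon\le8\theta/\Delta\qquad(V\in H_{kj}).$$

The rank of $x_{k'}$ is at most $\nu(\Delta)=\nu(\theta)(\Delta/\theta)^\sigma$. As $q>\sigma$, the term of $k'$ in the sum in (10) is at least $c/\nu(\theta)$.

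At most $\nu(\theta)$ members lie within $\theta$ of $x_k$, counting $x_k$ itself. So for $s\ge2\nu(\theta)$ there are at least $s/2$ such terms, and

$$G_{kj}\ge\frac{c\,s}{\ell^2\nu(\theta)}.$$

For smaller $s$ use $G_{kj}\ge c/\ell$. Summing over $s\le(\rho\varepsilon)^{-2}$, each class contributes at most $C\ell^3\nu(\theta)$. □

The overlap of the sets $H_{kj}$ is measured by

$$\omega_{kj}=\sum_{j'\in Y}\min\Big\{1,\frac{\theta_*}{\sin\angle(y_j-x_k,\ y_{j'}-x_k)}\Big\}^q.$$

**Lemma 8** *For each $j\in Y$, $\ \sum_{k\in X}\omega_{kj}/G_{kj}\le C\ell^5N\nu(r)$.*

**Proof** Fix $j'$ and put $\Delta=\|y_j-y_{j'}\|\le4D$. If $\Delta\le r$, the contribution of $j'$ is at most $C\ell N$, by (10).

Otherwise let $\mathcal L$ be the line through $y_j$ and $y_{j'}$. Computing the area of the triangle $x_k,y_j,y_{j'}$ in two ways gives

$$\sin\angle(y_j-x_k,y_{j'}-x_k)\ge\frac{\Delta\operatorname{dist}(x_k,\mathcal L)}{9D^2}.$$

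So the term of $j'$ in $\omega_{kj}$ is at most $\min\{1,\theta_0/\operatorname{dist}(x_k,\mathcal L)\}^q$, where $\theta_0=4rD/\Delta\ge r$. Apply Lemma 7 with $\theta=2^i\theta_0$, $i\ge0$. Since $q>\sigma$, the contribution of $j'$ is at most

$$C\ell^4\sum_{i\ge0}2^{-iq}\nu(2^i\theta_0)\le C\ell^4\nu(\theta_0)\le C\ell^4N(r/\Delta)^\sigma.$$

A ball of radius $R\ge r$ contains at most $\nu(2R)\le4\nu(R)$ of the points $y_{j'}$. Summing over at most $C\ell$ dyadic ranges of $\Delta$ gives

$$\sum_{j'\in Y}\min\{1,r/\Delta\}^\sigma\le C\ell\,\nu(r),$$

and the lemma follows. □

**Proof of Theorem 2** For $k\in X$, let $\mathcal G_k$ be the set of $p$-dimensional subspaces satisfying (2). Let $Z_k(V)$ be the number of $j\in Y$ with $V\in H_{kj}$. The Cauchy–Schwarz inequality and Lemma 5(b),(c) give

$$\pi_k(z)\ge\sum_{j\in Y}\int_{H_{kj}\cap\mathcal G_k}\frac{\varphi_k}{Z_k}\,d\gamma\ge\sum_{j\in Y}G_{kj}\frac{\gamma(H_{kj}\cap\mathcal G_k)^2}{\int_{H_{kj}}Z_k\,d\gamma}\ge c\,\theta_*^q\sum_{j\in Y}\frac{G_{kj}}{\omega_{kj}}.$$

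By Cauchy–Schwarz again and Lemma 8, for each $j\in Y$,

$$\sum_{k\in X}\frac{G_{kj}}{\omega_{kj}}\ge\frac{m^2}{C\ell^5N\nu(r)}.$$

Since $m\ge cN$ and $\nu(r)=N(r/D)^\sigma$, it follows that

$$\sum_{k\in X}\pi_k(z)\ge c\,\ell^{-5}N(r/D)^{q-\sigma}.$$

Now $D=\varepsilon(N/K)^{1/\sigma}$ and $r\ge c\varepsilon N^{1/2}$. By (4), the powers of $N$ cancel:

$$N(r/D)^{q-\sigma}\ge c\,K^{(q-\sigma)/\sigma}.$$

Also $(q-\sigma)/\sigma=2/(2-\sigma)>1$ by (4), and $K\ge1$. So (13) yields $K\le C\ell^6$.

Thus $k(\varepsilon)\le C\varepsilon^{-\sigma}\ell^6$ whenever (11) holds. By Lemma 6 and (3), the remaining runs add at most $\rho^{-2}$ to the expectation. □

## 4 Applications

### 4.1 Gradient and Newton-like direction methods

Section 4.1 of [1] considers subspaces that contain the gradient or a Newton-like direction, and in particular the plane spanned by the gradient and the Newton direction. Any subspace containing the gradient satisfies (2).

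With exact search, Theorem 1 therefore applies to the gradient together with any $p-1$ further directions computed from the iterates. These may be Newton or quasi-Newton directions, directions of negative curvature, earlier steps, or random vectors. For $n\ge5$, no such plane search has an exponent below $\sigma_{n-2}$. For every $\rho<1$, the rule (Rp) with $p=2$ attains this exponent without second derivatives.

### 4.2 The number of directions

Definition 2 allows the dimension of $V_k$ to vary. So Theorem 1 also covers the process (Ap$_k$) of [1] under (2), when $p_k\le p$. Some values of the exponent are:

| $q=n-p$ | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $\sigma_q$ | 1 | 1.172 | 1.298 | 1.615 | 1.802 |

**Corollary 1** *Let $1\le p\le n-3$ and $0<\rho<1$.*

*(a) With $p+1$ directions, the rule of Definition 6 has a strictly smaller worst-case exponent on $\mathcal F_n$ than every $(p,\rho)$-rule.*

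*(b) If some $(p,\rho)$-rule has $\mathbb E\,k(\varepsilon)=O(\varepsilon^{-2+\kappa})$ uniformly on $\mathcal F_n$, with $0<\kappa\le1$, then $n-p\le4/\kappa-\kappa$.*

**Proof** Part (a) follows from Theorems 1 and 2, since $\sigma_{q-1}<\sigma_q$. In (b), Theorem 1 forces $\sigma_q\le2-\kappa$. By (4), $q=\sigma_q(4-\sigma_q)/(2-\sigma_q)$. This expression increases with $\sigma_q$ and equals $4/\kappa-\kappa$ at $2-\kappa$. □

In this range, then, each additional direction improves the exponent. However, a fixed improvement over $2$ requires the subproblems to contain all but a bounded number of the variables. In the large-scale regime $p\ll n$ that motivated [1], the improvement is only about $4/n$.

Our bounds count exact global searches, not the work inside them, and the constants depend on $n$. The two theorems leave the optimal exponent undetermined for $p=1$, for $p\in\{n-2,n-1\}$, for $\rho=1$, and for deterministic rules.
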